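# Three Inputs Can Rule Out Every Lossless Second-Order Cone Relaxation of a Non-Convex Control Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear optimal control problems with a convex integral cost in which the input must avoid a convex dead zone. We ask whether the input constraint and the cost can be relaxed, pointwise in time and with finitely many slack controls, by second-order cone constraints that are lossless at every initial state. With three inputs the answer can be no. This happens even when the cost is the norm of the input and the dead zone is smooth, second-order cone representable and arbitrarily close to a ball. Every such relaxation then has a gap at some feasible initial state. We prove this for fixed-time transfers of any linear system with an injective input matrix and no state constraints. We also prove it for free-time soft landing with a glide slope, when the maximum thrust exceeds gravity. With $m\ge3$ inputs there are examples that exclude matrix inequalities of size $\lceil m/2\rceil$, and for $m\ge14$ there are examples that exclude every size. The threshold of three is sharp. With two inputs, a semialgebraic dead zone, a second-order cone representable outer bound and cost, and no state constraints, some second-order cone relaxation always has the correct optimal value.

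## 1 Introduction

This paper concerns the optimal control problems formulated by Açıkmeşe and Blackmore [1]. The dynamics are linear, the running cost $g_0(u)$ is convex, and the input lies in a convex set $\mathcal U_1$ but outside a smaller convex set $\mathcal U_2$, the *dead zone*. The motivating case is a planetary lander whose engines cannot be throttled to zero [2]. When an integral cost is present, [1] proves that a relaxation with one slack control is lossless for input sets of the form $\{1\le g_0(u)\le\rho\}$. Thus the dead zone must be a sublevel set of the cost. For $g_0(u)=\|u\|$ the relaxed constraints are second-order cones, which is the form accepted by onboard solvers.

We determine how far this match between cost and dead zone can be dropped. Without state constraints, convexity alone is no obstacle, because the convex envelope of the cost always gives the correct value. The issue is whether a conic solver can be given an exact description. We allow any finite number of slack controls and cones, and prove the following.

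- For three inputs and $g_0(u)=\|u\|$, there are smooth dead zones arbitrarily close to the unit ball for which every second-order cone relaxation has a gap (Theorem 2). Corollary 1 covers fixed-time transfers without state constraints, and Corollary 2 covers free-time soft landing.
- The same failure occurs on the exact annulus for an open set of costs, each the maximum of two convex quadratics (Theorem 3).
- For $m\ge14$ inputs it can occur for all semidefinite relaxations (Theorem 4).
- It cannot occur with two inputs, for semialgebraic dead zones, second-order cone representable $\mathcal U_1$ and $g_0$, and no state constraints (Theorem 5).

Later work on lossless convexification treats pointing constraints [3], active state constraints [4], semi-continuous inputs [5], discrete time [6] and convex hulls of general input sets [7]; see the survey [8]. These papers give conditions under which a chosen relaxation is exact. We know of no earlier lower bound that covers all conic relaxations of this problem class. Obstructions to matrix inequality formulations of feedback design are studied in [9].

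Our tools come from the theory of conic lifts [10]. Fawzi [11] and Averkov [12] showed that certain zero patterns of supporting inequalities require large matrix inequalities. A smooth dead zone does not exhibit these patterns on its boundary. We show that they can appear in the limit of an anisotropic magnification at one boundary point. This suffices because semidefinite factorizations of bounded size survive limits [13]. Theorems 4 and 5 also use results of Bodirsky, Kummer and Thom [14] and of Scheiderer [15,16].

Notation: $\|\cdot\|$ is the Euclidean norm; $e_i$ is the $i$th coordinate vector; conv, int and $\partial$ applied to a set denote its convex hull, interior and boundary; $\partial$ applied to a convex function is its subdifferential; $L\succeq0$ means that $L$ is symmetric positive semidefinite; and $\langle P,Q\rangle=\operatorname{tr}PQ$.

## 2 Problem Formulation

We use the problem of [1], with the weight of the integral cost set to one.

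**Original Optimal Control Problem (OCP)**

$$
\begin{aligned}
\min\ & h_0(t_0,t_f,x(t_0),x(t_f))+\int_{t_0}^{t_f}g_0(u(t))\,dt\quad\text{s.t.}\\
&\dot x=A(t)x+B(t)u+E(t)w(t),\\
&x(t)\in\mathcal X,\quad u(t)\in\mathcal U=\mathcal U_1\setminus\mathcal U_2,\quad (t_0,t_f,x(t_0),x(t_f))\in\mathcal E .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $A,B,E,w$ are bounded and piecewise continuous. The functions $h_0,g_0$ and the set $\mathcal X$ are convex, and $\mathcal E$ is affine. The set $\mathcal U_1$ is compact and convex, and $\mathcal U_2\subset\mathcal U_1$ is nonempty, open and convex. Hence $\mathcal U$ is compact, contains $\partial\mathcal U_1$, and has convex hull $\mathcal U_1$. Define

$$
\Gamma=\{(u,g_0(u)):u\in\mathcal U\},\qquad H(y)=\max_{u\in\mathcal U}\big(y^Tu-g_0(u)\big).\tag{2}
$$

The convex envelope of the cost is $\hat g(u)=\sup_y(y^Tu-H(y))$. Its epigraph is $\mathcal G=\operatorname{conv}\Gamma+\{0\}\times[0,\infty)$. The set $\partial H(y)$ is the convex hull of the maximizers in (2).

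**Definition 1.** A set $\mathcal C$ has *order $d$* if
$$\mathcal C=\{z:\ \exists\nu\ \text{ with }\ L_j(z,\nu)\succeq0,\ j=1,\dots,N\}$$
for some $N$ and some affine matrix functions $L_j$ of size at most $d$.

Order $d$ is preserved by finite intersections and by affine images and preimages. A set has order 2 exactly when it is second-order cone representable [12, Prop. 7]. We use three published results.

**(F1)** [17] Let $S$ be compact, $M(\cdot)$ an integrable matrix function on an interval, and $z(t)\in\operatorname{conv}S$ measurable. Then some measurable $\tilde z(t)\in S$ has $\int M\tilde z\,dt=\int Mz\,dt$.

**(F2)** Every closed convex semialgebraic subset of $\mathbb R^2$ has order 2 [15]. So does the closed convex hull of a semialgebraic subset of $\mathbb R^3$ of dimension at most one [16, Cor. 1.4].

**(F3)** [14] The cone of symmetric $5\times5$ matrices $Q$ with $a^TQa\ge0$ for all $a\ge0$ has no finite order.

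## 3 Main Technical Result

The main result is Theorem 2. We first specify the relaxations to which it applies.

**Definition 2.** A *relaxation* is a convex set $\mathcal V$ with $\Gamma\subset\mathcal V\subset\mathcal U_1\times\mathbb R$. The associated **Relaxed Optimal Control Problem (RCP)** is (1) with the integrand replaced by $\sigma(t)$ and the input constraint replaced by $(u(t),\sigma(t))\in\mathcal V$. The relaxation has a *gap* on an instance if the OCP is feasible and the infimum of the RCP is strictly smaller than that of the OCP.

The variables $\nu$ of Definition 1 act as additional slack controls. The set $\mathcal V$ may depend on the system and the horizon, but not on the initial state. In our lower bounds $\mathcal U_1$ is a ball, so the requirement $\mathcal V\subset\mathcal U_1\times\mathbb R$ is no restriction: adding it preserves any order $d\ge2$ and cannot create a gap. Set

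$$H_{\mathcal V}(y)=\sup_{(u,\sigma)\in\mathcal V}(y^Tu-\sigma)\ \ge\ H(y).$$

We will repeatedly use the following observation:

$$
\text{if }H_{\mathcal V}(y)=H(y)\text{ and }\sigma-y^Tu+b\ge0\text{ on }\Gamma,\text{ then }\sigma-y^Tu+b\ge0\text{ on }\mathcal V.\tag{3}
$$

**Theorem 1.** *Let $\mathcal X=\mathbb R^n$ and let $\mathcal V$ be a relaxation.*

*(i) If $\mathcal V\subset\mathcal G$, then for every feasible solution of the RCP there is a feasible solution of the OCP with the same boundary values and no larger cost.*

*(ii) Suppose $H_{\mathcal V}(y_0)>H(y_0)$ for some $y_0$. Fix $t_0<t_f$, $h_0=0$ and $x(t_f)=0$. Suppose $B$ is continuous and of rank $m$ at some $t_*\in(t_0,t_f)$. Then $\mathcal V$ has a gap at some initial state. If the system is controllable on $[t_0,t_f]$, it has a gap on a nonempty open set of initial states.*

*Proof:* Part (i) is classical [17,18]. We have $(u,\hat g(u))\in\operatorname{conv}\Gamma$ and $\hat g(u)\le\sigma$. Apply (F1) with $S=\Gamma$ and $M(t)=\operatorname{diag}(\Phi(t_f,t)B(t),1)$, where $\Phi$ is the state transition matrix.

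For (ii), choose $(u_*,\sigma_*)\in\mathcal V$ with $y_0^Tu_*-\sigma_*>H(y_0)$. Let $\dot\lambda=-A^T\lambda$ and $y=B^T\lambda$, with $y(t_*)=y_0$. Then $y(t)^Tu_*-\sigma_*>H(y(t))$ on an interval $I$ around $t_*$. Every trajectory from $x_0$ to $0$ satisfies
$$\int y^Tu\,dt=-\lambda(t_0)^Tx_0-\int\lambda^TEw\,dt .$$
Since $g_0(u)\ge y^Tu-H(y)$ on $\mathcal U$, the OCP cost from $x_0$ is at least
$$\Lambda(x_0)=-\lambda(t_0)^Tx_0-\int\big(\lambda^TEw+H(y)\big)\,dt .$$

Use the control $(u_*,\sigma_*)$ on $I$. Elsewhere use a measurable selection of maximizers in (2), with $\sigma=g_0(u)$. Let $x_0$ be the state that this control steers to $0$. Its RCP cost is strictly less than $\Lambda(x_0)$. The OCP is feasible from $x_0$ by (F1), so there is a gap.

By (F1), the set $\mathcal D$ of feasible initial states is bounded and convex, and it has interior points under controllability. The costs of OCP solutions are uniformly bounded. Taking convex combinations of these solutions with the one above shows that the gap persists on $(1-s)x_0+s\mathcal D$ for small $s>0$. ■

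Three lemmas prepare the main result. The first is a form of the factorization theorem of [10].

**Lemma 1.** *Let $\mathcal C\neq\emptyset$ have order $d$. The cone of affine functions that are nonnegative on $\mathcal C$ has order $d$. Moreover, for some $N$, one can assign $d\times d$ matrices $P_j(F)\succeq0$ to each such function $F$, and $Q_j(z)\succeq0$ to each $z\in\mathcal C$, so that*
$$F(z)=\sum_{j=1}^N\langle P_j(F),Q_j(z)\rangle .$$

*Proof:* Let $\mathcal Z$ be the set of pairs $(z,\nu)$ in Definition 1, and let $\omega$ be a relative interior point of $\mathcal Z$. The matrix $L_j$ vanishes on $\ker L_j(\omega)$ at every point of $\mathcal Z$, hence at every point of its affine hull. Compress $L_j$ to the range of $L_j(\omega)$. Within the affine hull, the compressed inequalities $\tilde L_j\succeq0$ describe $\mathcal Z$ and are strictly feasible.

By conic duality, $F\ge0$ on $\mathcal C$ if and only if $F=b+\sum\langle P_j,\tilde L_j\rangle$ on the affine hull, for some $b\ge0$ and $P_j\succeq0$. This identity is linear in $(F,b,P_j)$, which gives the first claim. For the second, evaluate it at a lift of $z$, treat $b$ as one more block, and pad all blocks with zeros. ■

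The next lemma is a limiting form of Averkov's criterion [12]. The Ramsey argument is his, and the normalization is the standard one [13].

**Lemma 2.** *Let $\mathcal C$ be convex and $d\ge1$. Suppose that for every $k>d$ there is a matrix $S$, with rows indexed by the $d$-element sets $T\subset\{1,\dots,k\}$ and columns by $i\in\{1,\dots,k\}$, such that:*

*(a) $S_{Ti}=0$ if and only if $i\in T$;*

*(b) $S$ is a limit of matrices $[F_T(z_i)]$, where $z_i\in\mathcal C$ and the $F_T$ are affine and nonnegative on $\mathcal C$.*

*Then $\mathcal C$ does not have order $d$.*

*Proof:* Suppose it does. By Lemma 1, each matrix in (b) has entries $\sum_{j\le N}\langle P_{jT},Q_{ji}\rangle$, with $N$ independent of $k$. Let $D_j=(\sum_iQ_{ji})^{1/2}$, with pseudoinverse $D_j^+$. Replace $Q_{ji}$ by $D_j^+Q_{ji}D_j^+$ and $P_{jT}$ by $D_jP_{jT}D_j$. The inner products do not change. Now $Q_{ji}\preceq I$, and $\operatorname{tr}P_{jT}$ is at most the sum of row $T$. A subsequence of the factors therefore converges, and $S$ itself has such a factorization.

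Let $R_j(T)=\sum_{i\in T}\operatorname{range}Q_{ji}$, and colour $T$ by the vector $(\dim R_j(T))_{j\le N}$. For large $k$, Ramsey's theorem gives a $(d+1)$-element set $T'$ whose $d$-element subsets all have the same colour. The space $R_j(T')\subset\mathbb R^d$ is spanned by at most $d$ of its summands. Hence $R_j(T)=R_j(T')$ for one $d$-element subset $T\subset T'$, and so, by equality of dimensions, for all of them.

Fix such a $T$. By (a), $P_{jT}$ vanishes on $R_j(T)=R_j(T')$ for every $j$. Thus $S_{Ti}=0$ for the index $i\in T'\setminus T$, which contradicts (a). ■

Our dead zones have the following form, where $\rho>1$, $\varepsilon>0$ and $f\ge0$:

$$
\mathcal U_1=\{\|u\|\le\rho\},\qquad \mathcal U_2=\{\|u\|<\rho,\ \ \|u\|^2-\varepsilon f(u)<1\}.\tag{4}
$$

**Lemma 3.** *Let $f\ge0$ be a finite sum of terms $\varphi_l(a_l^Tu)$, where $\|a_l\|=1$ and each $\varphi_l$ is semialgebraic and $C^2$. For small $\varepsilon$, the set $\mathcal U_2$ is convex, its boundary has positive curvature, its closure has order 2, and*
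$$\mathcal U=\{u\in\mathcal U_1:\ \|u\|^2-1\ge\varepsilon f(u)\}.$$
*As $\varepsilon\to0$, $\mathcal U_2$ tends to the unit ball.*

*Proof:* Choose $C$ so that every $\psi_l(t)=Ct^2-\varphi_l(t)$ is convex on $[-\rho,\rho]$. Then
$$\|u\|^2-\varepsilon f(u)=\varepsilon\sum_l\psi_l(a_l^Tu)+\Big(\|u\|^2-\varepsilon C\sum_l(a_l^Tu)^2\Big).$$
For small $\varepsilon$, the bracket is a strongly convex quadratic and the left side exceeds 1 on $\partial\mathcal U_1$. The epigraph of each $\psi_l$ over $[-\rho,\rho]$ has order 2 by (F2). All the claims follow. ■

Every nonnegative polynomial satisfies the hypothesis of Lemma 3, since powers of linear forms span the forms of each degree.

**Theorem 2.** *Let $m\ge3$, $d=\lceil m/2\rceil$, $M=2d+2$ and $g_0(u)=\|u\|$. Define $\mathcal U$ by (4), with $\varepsilon$ small as in Lemma 3 and*
$$
f(u)=\sum_{j=2}^{m-1}(u_j-u_1^j)^2+(1-u_m)^M .\tag{5}
$$
*Then for every relaxation $\mathcal V$ of order $d$, there are vectors $y$ arbitrarily close to $0$ with $H_{\mathcal V}(y)>H(y)$.*

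*Proof:* The dead zone touches the unit sphere only at $e_m$. We magnify $\Gamma$ at this point so that a monomial curve appears, and then apply Lemma 2.

*Step 1: estimates on $\mathcal U$.* For $u\in\mathcal U$ put $t=u_1$ and $c=1-u_m$, and define $\tau\ge0$ by $\tau^{2M}=\|u\|-1$. In this step the implied constants depend only on $m,\rho,\varepsilon$. Since $\varepsilon f\le(\rho+1)\tau^{2M}$,
$$u_j=t^j+O(\tau^M)\quad(1\le j<m),\qquad c=O(\tau^2).$$
Also $\sum_{j<m}u_j^2=\|u\|^2-1+2c-c^2=O(\tau^2)$, so $t=O(\tau)$.

Consider the power series
$$c_0(t)=1-\Big(1-\sum_{j=1}^{m-1}t^{2j}\Big)^{1/2}=\sum_{i\ge1}\alpha_it^{2i}.$$
We have $\alpha_1=1/2$. All $\alpha_i$ are positive, because the Taylor coefficients of $1-\sqrt{1-z}$ are. For small $\tau$,
$$c=1-\Big(\|u\|^2-\sum_{j<m}u_j^2\Big)^{1/2}=c_0(t)+O(\tau^M).$$

Let $\mathcal J=\{0,1,\dots,2d-2,2d\}$. Since $2d-2\le m-1$, we can define the affine functions
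$$\ell_0=1,\qquad \ell_j=u_j\ \ (1\le j\le2d-2),\qquad \ell_{2d}=\frac1{\alpha_d}\Big(1-u_m-\sum_{i=1}^{d-1}\alpha_iu_{2i}\Big).$$
Because $M=2d+2$,
$$\ell_j(u)=t^j+O(\tau^M),\qquad j\in\mathcal J.\tag{6}$$
Next, $2\tau^{2M}+\tau^{4M}\ge\varepsilon c^M$ and $c=t^2/2+O(\tau^4)$. With $\kappa=\varepsilon2^{-M-1}$ this gives
$$\tau^{2M}\ge\kappa t^{2M}-O(\tau^{2M+2}).\tag{7}$$
We derived (6) and (7) for small $\tau$. They hold on all of $\mathcal U$ because $\mathcal U$ is bounded.

*Step 2: test points.* For small $t$ define $u(t)$ by $u_j=t^j$ for $j<m$ and $u_m=1-c$, where $c$ solves
$$\sum_{j=1}^{m-1}t^{2j}+(1-c)^2=1+\varepsilon c^M .$$
The implicit function theorem gives a solution $c=t^2/2+O(t^4)$. Here $f=c^M$, so $u(t)\in\mathcal U$, and at this point
$$\tau^{2M}=\kappa t^{2M}(1+O(t^2)).\tag{8}$$

*Step 3: the limiting inequalities.* Let $T$ be a set of $d$ positive integers. By Descartes' rule of signs, a nonzero combination of the $2d$ monomials $s^j$, $j\in\mathcal J$, has at most $2d-1$ positive zeros, counted with multiplicity. Hence there is a unique polynomial
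$$p_T(s)=s^{2M}+\sum_{j\in\mathcal J}b_js^j$$
with $p_T=p_T'=0$ on $T$.

This polynomial has at most $2d+1$ terms and at least $2d$ positive zeros. By Descartes' rule again, its positive zeros are exactly the points of $T$, each double, and its coefficients alternate in sign. Thus $b_{2d}<0$, $b_{2d-2}>0$, and all coefficients of odd degree are negative. It follows that $p_T(-s)\ge p_T(s)\ge0$ for $s\ge0$, so $p_T\ge0$ on $\mathbb R$.

*Step 4: magnification.* For $0<\delta\le1$ define the affine function
$$F_{T,\delta}(u,\sigma)=\frac{\sigma-1}{\kappa\delta^{2M}}+\sum_{j\in\mathcal J}b_j\delta^{-j}\ell_j(u).$$
Constants may now depend on $T$, but not on $\delta$. On $\Gamma$ put $s=t/\delta$ and $R=\tau/\delta$, so that $s=O(R)$. By (6),
$$F_{T,\delta}=\frac{R^{2M}}{\kappa}+\sum_{j\in\mathcal J}b_js^j+O(\tau^2R^{2d}).\tag{9}$$
Since $\tau$ is bounded, the right side is at least $R^{2M}/\kappa-O(1+R^{2d})$. It is therefore positive for $R\ge R_0$, with $R_0$ independent of $\delta$. For $R\le R_0$ we have $\tau=O(\delta)$, and (7) and (9) give
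$$F_{T,\delta}\ge p_T(s)-O(\delta^2)\ge-O(\delta^2).$$
So there is a constant $C_T$ with $F_{T,\delta}+C_T\delta^2\ge0$ on $\Gamma$.

This function is a positive multiple of $\sigma-y^Tu+b$ with $\|y\|=O(\delta^{2M-2d})$. Suppose that $H_{\mathcal V}=H$ near $0$. By (3), the function is then nonnegative on $\mathcal V$ for small $\delta$. At the points $z_{i,\delta}=(u(i\delta),\|u(i\delta)\|)\in\Gamma\subset\mathcal V$, equations (8) and (9) give
$$F_{T,\delta}(z_{i,\delta})+C_T\delta^2\ \longrightarrow\ p_T(i)\qquad(\delta\to0).$$
The limit vanishes exactly when $i\in T$. By Lemma 2, $\mathcal V$ does not have order $d$. ■

**Remark 1.** The limit in Step 4 replaces zeros that $\partial\mathcal U_2$ does not supply. At a point of $\Gamma$ above $\partial\mathcal U_2$, the slopes $y$ of the supporting inequalities form a segment, because the cost and the boundary are smooth. The point therefore lies on at most three of the faces that these inequalities expose. An exact zero pattern as in Lemma 2(a) would require arbitrarily many.

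## 4 Convexification of the OCP in Other Cases

The dead zone in Theorem 2 has a degenerate contact with the sphere. The next result shows that the obstruction can also persist under perturbation of the cost.

**Theorem 3.** *Let $m=3$, $\rho>1$, $\mathcal U=\{1\le\|u\|\le\rho\}$ and $\eta>0$. Let $g_0=\max(q_1,q_2)$, where $(q_1,q_2)$ is any pair of quadratics sufficiently close to the strongly convex pair*
$$\|u\|^2+(1-u_3)^2\pm\big(u_2-u_1(1-u_3)\big).$$
*Then every relaxation of order 2 has $H_{\mathcal V}(y)>H(y)$ for some $\|y\|<\eta$.*

*Proof:* Write $g_0=p+|q|$ with $p=(q_1+q_2)/2$ and $q=(q_1-q_2)/2$. Near $e_3$, the functions
$$(t,\alpha,\beta)=(u_1,\ \|u\|^2-1,\ q(u))$$
are analytic coordinates that depend smoothly on the data. Let $\chi(t)$ be the curve $\alpha=\beta=0$.

For the nominal data, $g_0-1=\alpha+(1-u_3)^2+|\beta|$ is positive on $\mathcal U\setminus\{e_3\}$. At $e_3$ we have $\partial_\alpha p=1$ and $\partial_\beta p=0$. Along $\chi$,
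$$1-u_3=\tfrac12t^2+O(t^4),\qquad u_2=\tfrac12t^3+O(t^5),\qquad p=1+\tfrac14t^4+O(t^6).$$
We can therefore fix a small box $|t|,|\alpha|,|\beta|\le b$ such that the following hold for all data near the nominal ones and all affine $L$ near the constant 1:

(a) $\varphi(t)=(p-L)(\chi(t))$ has $\varphi^{(4)}>0$ on $[-b,b]$;

(b) $\partial_\alpha(p-L)\ge0$ and $|\partial_\beta(p-L)|\le1$ in the box;

(c) $g_0-L>0$ on the part of $\mathcal U$ outside the box.

By (b), $g_0-L\ge\varphi(t)$ on the part of $\mathcal U$ inside the box.

Given $s,s'$ near $0$, require the divided differences of $\varphi$ at the nodes $(s)$, $(s,s)$, $(s,s,s')$ and $(s,s,s',s')$ to vanish. These are four linear equations for the four coefficients of $L$, and they depend continuously on $s$, $s'$ and the data. For the nominal data and $s=s'=0$ they are nonsingular, because $1,u_1,1-u_3,u_2$ vanish along $\chi$ to orders $0,1,2,3$. Their solution there is $L=1$.

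For nearby data and nodes, the solution $L_{s,s'}$ is thus near 1 and has slope of norm less than $\eta$. The interpolation remainder formula gives
$$\varphi(t)=\tfrac1{24}\varphi^{(4)}(\zeta)(t-s)^2(t-s')^2$$
for some $\zeta\in[-b,b]$. Hence $\sigma-L_{s,s'}(u)\ge0$ on $\Gamma$. Among the points of $\Gamma$ above $\chi$, it vanishes exactly at $t=s$ and $t=s'$.

Suppose $H_{\mathcal V}(y)=H(y)$ for all $\|y\|<\eta$. Then (3) and Lemma 2, applied to $k$ distinct small nodes for each $k$, show that $\mathcal V$ does not have order 2. ■

With many inputs, larger matrix inequalities need not help.

**Theorem 4.** *Let $m\ge14$ and $g_0(u)=\|u\|$. There is a function $f$ as in Lemma 3 such that, for the sets (4) with small $\varepsilon$, no relaxation of finite order has $H_{\mathcal V}=H$ in a neighborhood of $0$.*

*Proof:* Identify the first 14 coordinates of $u$ isometrically with a traceless symmetric $5\times5$ matrix $Y$, using the Frobenius norm. Put $X=I/5+\sqrt{4/5}\,Y$ and
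$$f(u)=\sum_{i<j}\Big[(X_{ij}^2-X_{ii}X_{jj})^2+\min(X_{ij},0)^4\Big]+\sum_{j>14}u_j^2 .$$
Since $\operatorname{tr}X=1$, the zero set $S$ of $f$ corresponds to the matrices $X=aa^T$ with $a\ge0$ and $\|a\|=1$. These points have $\|u\|=1$. So $S$ is the set of minimizers of $\|u\|$ on $\mathcal U$, which gives $H(0)=-1$ and $\partial H(0)=\operatorname{conv}S$.

Suppose $H_{\mathcal V}=H$ near $0$. If $(u,1)\in\mathcal V$, then $y^Tu\le H(y)-H(0)$ for all small $y$, so $u\in\partial H(0)$. Conversely, $\mathcal V$ is convex and contains $S\times\{1\}$. The section of $\mathcal V$ at $\sigma=1$ is therefore $\operatorname{conv}S$. If $\mathcal V$ had finite order, then by Lemma 1 so would the cone $\{Q:\langle Q,X\rangle\ge0\text{ on }S\}$. This contradicts (F3). ■

We now show that three inputs are needed for these failures.

**Theorem 5.** *Let $m\le2$, let $\mathcal U_2$ be semialgebraic, and suppose that $\mathcal G_0=\{(u,\sigma):u\in\mathcal U_1,\ \sigma\ge g_0(u)\}$ has order 2. Then $\mathcal G$ has order 2.*

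*Proof:* The function $H$ is finite, convex and semialgebraic. The set $\Sigma$ where it is not differentiable is semialgebraic and has measure zero, so $\dim\Sigma\le1$. We claim that
$$\mathcal G=\mathcal G_0\cap\{(u,\sigma):\ \sigma-y^Tu+H(y)\ge0\ \text{ for all }y\in\Sigma\}.\tag{10}$$
The inclusion $\subset$ is clear. Let $(u,\sigma)$ belong to the right side.

If $u\in\mathcal U$, then $\sigma\ge g_0(u)\ge\hat g(u)$. Otherwise $u\in\mathcal U_2\subset\operatorname{int}\mathcal U_1$, so $\hat g$ has a subgradient $y$ at $u$. Then $u\in\partial H(y)$. If $H$ were differentiable at $y$, the only element of $\partial H(y)$ would lie in $\mathcal U$. Hence $y\in\Sigma$, and $\sigma\ge y^Tu-H(y)=\hat g(u)$. This proves (10).

If $\Sigma$ is empty we are done. Otherwise the closed convex hull of $\{(y,H(y)):y\in\Sigma\}$ has order 2 by (F2). The second set in (10) is an affine preimage of the cone of affine functions that are nonnegative on this hull. It has order 2 by Lemma 1. ■

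**Corollary 1.** *Let $\mathcal X=\mathbb R^n$.*

*(i) Under the hypotheses of Theorem 5, the second-order cone representable relaxation $\mathcal G$ has no gap on any instance. If its RCP has an optimal solution, then one of its optimal solutions solves the OCP.*

*(ii) Fix the system, horizon and target as in Theorem 1(ii). For the data of Theorems 2, 3 and 4, every relaxation of order $\lceil m/2\rceil$, of order 2, and of any finite order, respectively, has a gap at some initial state. Under controllability it has a gap on a nonempty open set of initial states.*

*Proof:* Combine Theorem 1 with Theorems 2–5. ■

## 5 Soft Landing Example

We now consider the three-dimensional version of the landing problem of [1]. The state $x=(r,v)$ consists of position and velocity, and

$$
\dot r=v,\qquad \dot v=-2\Omega\times v-\Omega\times(\Omega\times r)+u-ge_3,\qquad r(t)\in\mathcal K,\qquad x(t_f)=0.\tag{11}
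$$

The flight time is free, $h_0=0$, and $\Omega$ is a constant angular velocity. We take $\mathcal U_1=\{\|u\|\le\rho\}$ with $0\le g<\rho$. The set $\mathcal K$ is either $\mathbb R^3$ or a glide slope cone $\{\gamma\|(r_1,r_2)\|\le r_3\}$ with $\gamma\ge0$.

Theorem 1(ii) does not cover this problem, because a gap at one flight time could disappear after minimizing over $t_f$. We exclude this by a forward and backward comparison of the kind used for semicontinuous solutions of Hamilton–Jacobi equations [19].

**Theorem 6.** *In problem (11), suppose $g_0\ge\mu>0$ on $\mathcal U$. If a relaxation has $H_{\mathcal V}(y)>H(y)$ for some $\|y\|<\mu/(\rho+g)$, then it has a gap at some initial state.*

*Proof:* Let $W(x)\in[0,\infty]$ be the infimum of the OCP from $x$. Run (11) backward from the origin with $u=\rho e_3\in\mathcal U$. After time $s$ the position is $\frac12(\rho-g)s^2e_3+O(s^3)$. Hence $W(x^\circ)<\infty$ for some state $x^\circ$ with $r^\circ\in\operatorname{int}\mathcal K\setminus\{0\}$.

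The vector $\tilde v=v+\Omega\times r$ satisfies $\dot{\tilde v}=-\Omega\times\tilde v+u-ge_3$. Its norm changes at rate at most $\rho+g$, while cost accumulates at rate at least $\mu$. Therefore
$$\|v\|\le(\rho+g)W(x)/\mu+\|\Omega\|\|r\|.\tag{12}$$

Put $\psi(x)=y^Tv+a\|r-r^\circ\|^2$ with $a>0$, and let $\omega=\inf(W+\psi)$. Then $\omega\le W(x^\circ)+y^Tv^\circ$, a bound that does not depend on $a$. By (12) and the bound on $\|y\|$, there is $\theta>0$ such that
$$W+\psi\ge\theta W-\|y\|\|\Omega\|\|r\|+a\|r-r^\circ\|^2 .$$
Fix $a$ large. Then $\omega$ is finite, the set $\mathcal Z=\{W+\psi\le\omega+1\}$ is bounded, and its positions lie in a compact subset of $\operatorname{int}\mathcal K\setminus\{0\}$.

Along trajectories, $\dot\psi=y^Tu+\beta(x)$ for a polynomial $\beta$. So there are $s_0\in(0,1)$ and $C>0$ with the following property. Every trajectory with $\|u\|\le\rho$ and $x(0)=x\in\mathcal Z$ satisfies, for $|t|\le s_0$,
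$$
r(t)\in\operatorname{int}\mathcal K\setminus\{0\},\qquad \Big|\psi(x(t))-\psi(x)-t\beta(x)-\int_0^ty^Tu\Big|\le Ct^2.\tag{13}
$$

Choose $(u_*,\sigma_*)\in\mathcal V$ with $\Delta=y^Tu_*-\sigma_*-H(y)>0$, and let $0<s\le s_0$. Choose a state $x$ and an OCP solution from $x$ whose cost $J$ satisfies $J+\psi(x)\le\omega+s^2$. Then $x\in\mathcal Z$, and by (13) this solution lasts longer than $s$. Following it for time $s$ gives
$$\omega\le J-\int_0^sg_0(u)\,dt+\psi(x(s))\le\omega+s\big(\beta(x)+H(y)\big)+(C+1)s^2 .$$
Hence $\beta(x)+H(y)\ge-(C+1)s$.

Let $x'$ be the state that the constant input $u_*$ takes to $x$ in time $s$. The RCP from $x'$ has a feasible solution of cost $J+s\sigma_*$. On the other hand, by (13),
$$
\begin{aligned}
W(x')\ \ge\ \omega-\psi(x')\ &\ge\ J+s\big(\beta(x)+y^Tu_*\big)-(C+1)s^2\\
&\ge\ J+s\sigma_*+s\Delta-2(C+1)s^2 .
\end{aligned}
$$
For small $s$ this exceeds $J+s\sigma_*$.

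Finally, by (F1) some $\mathcal U$-valued input also takes $x'$ to $x$ in time $s$. Its trajectory stays in $\mathcal K$ by (13). So $W(x')<\infty$, and there is a gap at $x'$. ■

**Corollary 2.** *Consider problem (11) with $\rho>\max(1,g)$, the fuel cost $\int\|u\|\,dt$, and the thrust constraint*
$$\|u\|\le\rho,\qquad \|u\|^2\ge1+\varepsilon\big[(u_2-u_1^2)^2+(1-u_3)^6\big].\tag{14}$$
*For every sufficiently small $\varepsilon>0$, every second-order cone representable relaxation has a gap at some initial state. The same holds on the annulus $1\le\|u\|\le\rho$ for all costs in a neighborhood of the nominal pair of Theorem 3.*

*Proof:* For (14), apply Theorem 2 with $m=3$ and Theorem 6 with $\mu=1$. For the annulus, shrink the neighborhood so that $g_0\ge1/2$ on $\mathcal U$. Then apply Theorem 3 with $\eta=1/(2(\rho+g))$ and Theorem 6 with $\mu=1/2$. ■

At $\varepsilon=0$, the constraint (14) is the annulus of [1], and $\mathcal G=\{\sigma\ge1,\ \|u\|\le\min(\rho,\sigma)\}$ is exactly the relaxation used there. Take $\mathcal K=\mathbb R^3$. By Theorem 1(i), that second-order cone relaxation has no gap. For small $\varepsilon>0$ the convex set $\mathcal G$ still has no gap, but every second-order cone relaxation has one.

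## 6 Conclusions

Without state constraints, the second-order cone convexification of [1] extends, in the sense of Corollary 1(i), to all semialgebraic dead zones and second-order cone representable outer bounds and costs when there are at most two inputs. It has no such extension to three inputs. There an arbitrarily small smooth change of the spherical dead zone can defeat every second-order cone relaxation, including in free-time soft landing with a glide slope. From fourteen inputs on, every semidefinite relaxation can fail as well.

The lower bounds concern exact relaxations that act pointwise in time and do not depend on the initial state. They do not quantify the gap, and they do not cover formulations with additional dynamic states. We also leave open whether semialgebraic data with three inputs always admit a semidefinite relaxation without a gap.
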